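# THE STABLE RANGE OF STEP SIZES FOR SPLITTING THE SUM OF TWO ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-backward algorithms in $q$-uniformly smooth Banach spaces are usually analysed under the step size bound $(q\alpha/K_q)^{1/(q-1)}$. For every $q<2$ this bound has the wrong order in the smoothness constant $K_q$. If the space is also uniformly convex, weak convergence holds below $2\alpha^{1/(q-1)}/(3K_q)$. Examples in $L_p$ show that this is, up to an absolute factor, the limit of stability. Beyond that limit, the iteration of one pair of operators can amplify perturbations exponentially, and the cyclic iteration of finitely many pairs can diverge. In $L_p$ with $q=p\le 4/3$, the best bound for weak convergence itself lies between $2(1-2^{-1/(p-1)})\alpha^{1/(p-1)}$ and $2\alpha^{1/(p-1)}$.

*Mathematics Subject Classification.* 47H06, 47H09, 47J25.

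*Key words and phrases.* Accretive operator, forward-backward splitting, nonexpansive mapping, step size, strict pseudocontraction.

## 1. Introduction

Let $C$ be a closed convex subset of a real $q$-uniformly smooth Banach space $E$, where $1<q\le2$. Let $A:C\to E$ be $\alpha$-inverse strongly accretive and let $B$ be $m$-accretive with $D(B)\subset C$. We consider the problem

$$\text{find } x\in C \text{ such that } 0\in (A+B)x. \tag{1.1}$$

The forward-backward method, which goes back to Lions and Mercier [12] and Passty [15], iterates the mapping $T_r=(I+rB)^{-1}(I-rA)$. Bin Dehaish, Qin, Latif and Bakodah [3] proved weak convergence of a relaxed version in uniformly convex spaces, and strong convergence of a viscosity version. Their step sizes are bounded by

$$\Big(\frac{q\alpha}{K_q}\Big)^{1/(q-1)}=\lambda\Big(\frac{q}{K_q}\Big)^{1/(q-1)},\qquad \lambda:=\alpha^{1/(q-1)}, \tag{1.2}$$

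where $K_q$ is the smoothness constant of $E$. They point out that their results cover $L_p$ for all $p>1$.

The bound (1.2) comes from applying Xu's inequality [20] to one pair of points. It also appears in Osilike and Udomene [14], Zhang and Guo [22], and López, Martín-Márquez, Wang and Xu [13]. For $q=2$ see also [1, 7, 17]. We know of no improvement of its order for $q<2$. In Hilbert spaces, under-relaxation allows steps up to twice as large [2]. For weighted $\ell_1$ and $\ell_\infty$ norms, which are not smooth, admissible steps can be read from the diagonal of the Jacobian [8].

We ask how far (1.2) can be improved. We introduce a number $\sigma_q(E)\in(0,2]$, defined by linear operators alone, and prove the following.

1. The weak convergence theorem of [3] holds with $\lambda\sigma_q(E)$ in place of (1.2). So does the strong convergence theorem if $C=E$, or if $E$ is uniformly convex and $C=\overline{D(B)}$.
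2. For every $r>\lambda\sigma_q(E)$ there is a pair $(A,B)$ for which the Lipschitz constants of $T_r^n$ grow exponentially. There is also a finite family of pairs with a common zero whose cyclic iteration diverges.
3. One always has $\sigma_q(E)\ge 2/(3K_q)$. For all $q\in(1,2]$ and $K\ge5$, some $L_p$ is $q$-uniformly smooth with constant $K$ and has $\sigma_q(L_p)\le 20000/K$.
4. For $1<p<2$ one has $2/p\le\sigma_p(L_p)<2$. For $1<p\le4/3$,
$$\tfrac{p-1}{5}\,2^{-1/(p-1)}\le 2-\sigma_p(L_p)\le 2\cdot 2^{-1/(p-1)}.$$

For example, in $L_p$ with $p=q=1.1$, the bound (1.2) is below $0.012\lambda$. The best bound for weak convergence lies between $1.998\lambda$ and $2\lambda$. The examples in item 2 concern stability and cyclic iteration. We do not construct a divergent orbit of a single pair with $r<2\lambda$.

The gain over (1.2) comes from using the hypothesis on $A$ in directions near $x-y$ as well as in the direction $x-y$. Several auxiliary devices are borrowed. The passage from retractions to linear projections follows Lindenstrauss [11] and Bruck [5]. Long products of nearby rank-one projections are familiar from Hundal's example [10]. Prescribing derivatives along an orbit is the idea of Franks' lemma [9]. Our use of mean-zero perturbations in $L_p$ is in the spirit of Burkholder's method [6].

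Section 2 collects known results and reduces the question to linear operators. Section 3 contains the convergence theorems, the examples and the estimates of $\sigma_q(E)$. Section 4 treats strict pseudocontractions.

## 2. Preliminaries

Throughout, $1<q\le2$ and $E\ne\{0\}$ is a real Banach space which is *$q$-uniformly smooth with constant $K_q$*. This means that

$$\|x+y\|^q\le\|x\|^q+q\langle y,\mathfrak Jx\rangle+K_q\|y\|^q,\qquad x,y\in E, \tag{2.1}$$

where $\mathfrak J=\mathfrak J_q$ is the derivative of $\|\cdot\|^q/q$; see [20]. Such a space is uniformly smooth and reflexive. For $p\ge2$, the space $L_p$ satisfies (2.1) with $q=2$ and $K_2=p-1$ [20]. By $L_p$ we mean any real space $L_p(\mu)$ of dimension at least two.

An operator $A:C\to E$ is *$\alpha$-inverse strongly accretive* if

$$\langle Ax-Ay,\mathfrak J(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,\qquad x,y\in C .$$

Replacing $(A,B,r)$ by $(\lambda A,\lambda B,r/\lambda)$ leaves $T_r$ unchanged and turns $\alpha$ into $1$. **In the proofs of Sections 2 and 3 we therefore take $\alpha=\lambda=1$.** Then $A$ is nonexpansive.

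An operator $B$ is *accretive* if $\|x-y\|\le\|x-y+t(u-v)\|$ for all $u\in Bx$, $v\in By$ and $t>0$. Equivalently, $\langle u-v,\mathfrak J(x-y)\rangle\ge0$. It is *$m$-accretive* if, in addition, $I+rB$ is onto for all $r>0$. Its resolvents $J_r=(I+rB)^{-1}$ are nonexpansive, and the fixed points of $T_r=J_r(I-rA)$ are the solutions of (1.1).

Since $(x-T_rx)/r-Ax\in BT_rx$, accretivity with $t=s$ gives

$$\|T_sx-T_rx\|\le|1-s/r|\,\|x-T_rx\|. \tag{2.2}$$

In particular, $\|x-T_sx\|\le2\|x-T_rx\|$ for $s\le r$.

For a closed subspace $F$ of $E$, let $\mathcal M_q(F)$ be the set of linear operators $M:F\to F$ such that

$$\langle Mz,\mathfrak Jz\rangle\ge\|Mz\|^q,\qquad z\in F. \tag{2.3}$$

This set is convex, and its members have norm at most one. We call $F$ *1-complemented* if it is the range of a linear projection of norm at most one. Define

$$\sigma_q(E)=\max\{r\ge0:\ \|I-rM\|\le1\text{ for all 1-complemented }F\subset E\text{ and all }M\in\mathcal M_q(F)\}.$$

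The admissible values of $r$ form a closed interval. By (2.1) and the example $M=I$,

$$(q/K_q)^{1/(q-1)}\le\sigma_q(E)\le2 .$$

We need the following known results.

**Lemma 2.1.** *Let $E$ be uniformly convex and let $D\subset E$ be closed and convex.*

(a) ([4]) *If $T:D\to D$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

(b) ([16]) *If $U_n:D\to D$ are nonexpansive and $x_{n+1}=U_nx_n$, then $\lim_n\langle x_n,\mathfrak J(f_1-f_2)\rangle$ exists for all common fixed points $f_1,f_2$.*

(c) ([16]) *Let $T:D\to D$ be nonexpansive with a fixed point. If $s_n\in(0,1)$ and $\sum s_n(1-s_n)=\infty$, then $x_{n+1}=(1-s_n)x_n+s_nTx_n$ converges weakly to a fixed point.*

**Lemma 2.2** ([18])**.** *Let $\{x_n\}$ and $\{m_n\}$ be bounded, with $x_{n+1}=\beta_nx_n+(1-\beta_n)m_n$, $\beta_n\in[0,1]$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. If $\limsup(\|m_{n+1}-m_n\|-\|x_{n+1}-x_n\|)\le0$, then $m_n-x_n\to0$.*

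**Lemma 2.3** ([21]; see also [3, Lemma 2.10 and the proof of (3.20)])**.** *Let $C$ be closed and convex, let $T:C\to C$ be nonexpansive with a fixed point, and let $f:C\to C$ be a contraction. There is a unique sunny nonexpansive retraction $\Pi$ of $C$ onto the fixed point set of $T$. If $\bar x=\Pi f(\bar x)$, then every bounded sequence in $C$ with $x_n-Tx_n\to0$ satisfies*
$$\limsup_n\langle f(\bar x)-\bar x,\mathfrak J(x_n-\bar x)\rangle\le0 .$$

**Lemma 2.4** (see [3, Lemma 2.12])**.** *Let $a_{n+1}\le(1-t_n)a_n+t_nb_n+c_n$, where $a_n,c_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$, $\limsup b_n\le0$ and $\sum c_n<\infty$. Then $a_n\to0$.*

**Lemma 2.5** ([19])**.** *A 1-complemented subspace of $L_p$, $1<p<\infty$, is linearly isometric to a space $L_p(\nu)$.*

The next two lemmas are standard. We include their short proofs.

**Lemma 2.6.** *For all $x,y\in E$, $\|\mathfrak Jx-\mathfrak Jy\|\le\frac32K_q\|x-y\|^{q-1}$.*

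*Proof.* Put $\Phi=\|\cdot\|^q/q$, $\Delta=\mathfrak Jy-\mathfrak Jx$ and $q'=q/(q-1)$. For every $h$,
$$\Phi(y)+\langle x+h-y,\mathfrak Jy\rangle\le\Phi(x+h)\le\Phi(x)+\langle h,\mathfrak Jx\rangle+\tfrac{K_q}q\|h\|^q .$$
Adding the same inequality for $(y,x,-h)$ gives
$$2\langle h,\Delta\rangle-\tfrac{2K_q}q\|h\|^q\le\langle y-x,\Delta\rangle .$$
The supremum of the left side over $h$ is $\frac2{q'}K_q^{1-q'}\|\Delta\|^{q'}$. Hence $\|\Delta\|\le(q'/2)^{q-1}K_q\|x-y\|^{q-1}$. Finally, $(q'/2)^{q-1}\le(q-1)^{1-q}\le e^{1/e}<3/2$. □

**Lemma 2.7.** *A nonexpansive retraction $P$ of $E$ onto a closed subspace $F$ is linear, and*
$$\langle v-Pv,\mathfrak Jf\rangle=0,\qquad v\in E,\ f\in F. \tag{2.4}$$

*Proof.* For real $t\neq0$ the point $-f/t$ is fixed by $P$, so $\|f+tPv\|\le\|f+tv\|$. Comparing the derivatives of the $q$-th powers at $t=0$ gives (2.4). The subspace $\{v:\langle v,\mathfrak Jf\rangle=0\text{ for all }f\in F\}$ meets $F$ only at $0$. Thus $P$ is the linear projection along it. □

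We now reduce the step size question to linear operators. For a nonempty convex set $D$, write $F_D^0=\operatorname{span}(D-D)$ and let $F_D$ be its closure. We shall use the following observation.

$(*)$ *For every finite-dimensional subspace $V\subset F_D^0$ there are $c\in D$ and an open ball $U$ of $V$, centred at $0$, with $c+U\subset D$.*

Indeed, $V$ is parallel to the affine hull of some polytope in $D$, and $c$ can be taken in the relative interior of that polytope.

**Lemma 2.8.** *Let $D\subset E$ be convex, let $A:D\to F_D$ be $1$-inverse strongly accretive, and let $x,y\in D$. Then $Ax-Ay=M(x-y)$ for some $M\in\mathcal M_q(F_D)$.*

*Proof.* Let $V\subset F_D^0$ be a finite-dimensional subspace containing $x-y$, and take $c,U$ from $(*)$. For $0<\varepsilon<1$ put $x_\varepsilon=(1-\varepsilon)x+\varepsilon c$ and $y_\varepsilon=(1-\varepsilon)y+\varepsilon c$. Then $[y_\varepsilon,x_\varepsilon]+\varepsilon U\subset D$.

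Choose a smooth probability density $\varphi$ on $V$ with compact support in $\varepsilon U$, and put
$$A_\varepsilon(v)=\int_VA(v+h)\varphi(h)\,dh .$$
This mapping is of class $C^1$ near $[y_\varepsilon,x_\varepsilon]$ in $y_\varepsilon+V$. By Jensen's inequality it is $1$-inverse strongly accretive, so its derivatives satisfy (2.3) on $V$. The same is true of their average $M':V\to F_D$ over the segment. Moreover,
$$(1-\varepsilon)M'(x-y)=A_\varepsilon(x_\varepsilon)-A_\varepsilon(y_\varepsilon)\to Ax-Ay\qquad(\varepsilon\to0).$$

Thus for each $k\in\mathbb N$ there is a linear map $M_{V,k}:V\to F_D$ which satisfies (2.3) and sends $x-y$ within $1/k$ of $Ax-Ay$. These maps have norm at most one. Take their pointwise weak limit along an ultrafilter containing the tails of the directed set of pairs $(V,k)$. The limit is linear on $F_D^0$ and sends $x-y$ to $Ax-Ay$. It satisfies (2.3) by weak lower semicontinuity of the norm. Extend it to $F_D$ by continuity. □

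**Lemma 2.9.** *Let $C,A,B$ be as in (1.1), and let $0<r\le\lambda\sigma_q(E)$.*

(a) *If $C=E$, then $I-rA$ is nonexpansive.*

(b) *If $E$ is uniformly convex, then $D=\overline{D(B)}$ is convex. There is an operator $\tilde A:D\to E$, independent of $r$, such that $I-r\tilde A$ is nonexpansive and $T_r=J_r(I-r\tilde A)$ on $D$.*

*Proof.* Part (a) follows from Lemma 2.8.

For (b), recall that $J_\mu x\to x$ as $\mu\to0$ for every $x\in D$. If $m$ is the midpoint of $x,y\in D$, then both $\limsup\|J_\mu m-x\|$ and $\limsup\|J_\mu m-y\|$ are at most $\|x-y\|/2$. Uniform convexity gives $J_\mu m\to m$, so $D$ is convex. The pointwise weak limit of $J_{1/k}$ along a free ultrafilter is then a nonexpansive retraction $Q$ of $E$ onto $D$.

For a finite-dimensional $V\subset F_D^0$ and $k\in\mathbb N$, use $(*)$ to choose $c\in D$ and $\varepsilon>0$ such that $c+\varepsilon v\in D$ whenever $v\in V$ and $\|v\|\le k$. The mapping
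$$v\mapsto\varepsilon^{-1}\big(Q(c+\varepsilon v)-c\big)$$
is nonexpansive from $E$ into $F_D$ and fixes all these $v$. A pointwise weak limit as in Lemma 2.8 is a nonexpansive retraction $P$ of $E$ onto $F_D$. By Lemma 2.7, $F_D$ is 1-complemented.

By (2.4), $\tilde A=PA|_D$ is $1$-inverse strongly accretive. Lemma 2.8 shows that $I-r\tilde A$ is nonexpansive. Finally, let $v\in E$ and $w\in\ker P$, and put $y=J_r(v+w)$ and $y'=J_rv$. Accretivity and (2.4) give
$$\|y-y'\|^q\le\langle w,\mathfrak J(y-y')\rangle=0 .$$
Hence $J_r(x-rAx)=J_r(x-r\tilde Ax)$ for $x\in D$. □

## 3. Main results

We begin by showing that the two algorithms of [3] converge up to $\lambda\sigma_q(E)$. After Lemma 2.9, the arguments follow the lines of [3, 13].

**Theorem 3.1.** *Let $E$ be uniformly convex and $q$-uniformly smooth. Let $C,A,B$ be as in (1.1), and assume that (1.1) has a solution. Let $x_0\in C$ and*
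$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}(x_n-r_nAx_n+e_n),$$
*where $\alpha_n\in[0,1)$, $r_n>0$ and*

(1) $\limsup\alpha_n<1$;

(2) $0<\liminf r_n\le\limsup r_n<\lambda\sigma_q(E)$;

(3) $\sum\|e_n\|<\infty$.

*Then $\{x_n\}$ converges weakly to a solution of (1.1).*

*Proof.* Write $\sigma=\sigma_q(E)$. After discarding finitely many terms, we have $0<a\le r_n\le b<\sigma$. Take $D$ and $\tilde A$ from Lemma 2.9. The mappings $U_n=\alpha_nI+(1-\alpha_n)T_{r_n}$ are nonexpansive on $D$ and $3$-Lipschitz on $C$.

Suppose first that $x_0\in D$ and $e_n=0$ for all $n$. Let $x^*$ be a solution. Then $\|x_n-x^*\|$ decreases to a limit $\ell$. Put
$$v_n=x_n-x^*-r_n(\tilde Ax_n-\tilde Ax^*),\qquad y_n=T_{r_n}x_n-x^* .$$
By the accretivity of $B$,
$$\|y_n\|\le\|(y_n+v_n)/2\|\le\|v_n\|\le\|x_n-x^*\| .$$
Also $\|x_{n+1}-x^*\|\le\alpha_n\|x_n-x^*\|+(1-\alpha_n)\|y_n\|$, so (1) gives $\|y_n\|\to\ell$. Uniform convexity yields $y_n-v_n\to0$.

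The mapping $S=I-\sigma\tilde A$ is nonexpansive, and
$$v_n=(1-r_n/\sigma)(x_n-x^*)+(r_n/\sigma)(Sx_n-Sx^*).$$
Both weights stay away from zero and $\|v_n\|\to\ell$. Uniform convexity therefore gives $\tilde Ax_n\to\tilde Ax^*$. Thus $x_n-T_{r_n}x_n\to0$, and $x_n-T_ax_n\to0$ by (2.2).

By Lemma 2.1(a), every weak cluster point is a solution. By Lemma 2.1(b), any two cluster points $f_1,f_2$ satisfy $\langle f_1-f_2,\mathfrak J(f_1-f_2)\rangle=0$. Hence $\{x_n\}$ converges weakly.

In the general case, $d_n=\operatorname{dist}(x_n,D)$ satisfies $d_{n+1}\le\alpha_nd_n$ and is therefore summable. Let $\hat x_n$ be the point of $D$ nearest to $x_n$. Then
$$\|\hat x_{n+1}-U_n\hat x_n\|\le d_{n+1}+3d_n+\|e_n\|=:\varepsilon_n .$$
The exact orbit which starts from $\hat x_k$ at time $k$ stays within $\delta_k=\sum_{n\ge k}\varepsilon_n$ of $\{\hat x_n\}$, and it converges weakly to a solution $f_k$. Since $\|f_k-f_l\|\le\delta_k+\delta_l$ and $\delta_k\to0$, the points $f_k$ converge in norm to a solution. This solution is the weak limit of $\{x_n\}$. □

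**Theorem 3.2.** *Let $E$ be $q$-uniformly smooth. Let $C,A,B$ be as in (1.1), and assume that (1.1) has a solution. Assume either that $C=E$, or that $E$ is uniformly convex and $C=\overline{D(B)}$. Let $f:C\to C$ be a $\kappa$-contraction, $0<\kappa<1$. Let $x_0\in C$ and*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nJ_{r_n}(x_n-r_nAx_n+e_n),$$
*where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum one and*

(1) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(2) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(3) $0<a\le r_n\le\lambda\sigma_q(E)$ *for some $a$, and* $r_{n+1}-r_n\to0$;

(4) $\sum\|e_n\|<\infty$.

*Then $\{x_n\}$ converges strongly to $\bar x=\Pi f(\bar x)$, where $\Pi$ is the sunny nonexpansive retraction of $C$ onto $(A+B)^{-1}(0)$.*

*Proof.* By Lemma 2.9, $T_a$ and all $T_{r_n}$ are nonexpansive on $C$. Put $t_n=(1-\kappa)\alpha_n$. Then
$$\|x_{n+1}-\bar x-\alpha_n(f(\bar x)-\bar x)\|\le(1-t_n)\|x_n-\bar x\|+\|e_n\|. \tag{3.1}$$
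By induction, $\|x_n-\bar x\|\le\max\{\|x_0-\bar x\|,\|f(\bar x)-\bar x\|/(1-\kappa)\}+\sum_k\|e_k\|$.

Put $m_n=(x_{n+1}-\beta_nx_n)/(1-\beta_n)$. Then $m_n-T_{r_n}x_n\to0$. By (2.2) and (3),
$$\|m_{n+1}-m_n\|\le\|x_{n+1}-x_n\|+o(1).$$
Lemma 2.2 gives $x_n-T_{r_n}x_n\to0$, and hence $x_n-T_ax_n\to0$. By (3.1) and the convexity of $\|\cdot\|^q$, there is a constant $L$ such that
$$\|x_{n+1}-\bar x\|^q\le(1-t_n)\|x_n-\bar x\|^q+q\alpha_n\langle f(\bar x)-\bar x,\mathfrak J(x_{n+1}-\bar x)\rangle+L\|e_n\| .$$
Lemmas 2.3 and 2.4 complete the proof. □

Next we show that stability is lost, in every space, as soon as the step exceeds $\lambda\sigma_q(E)$.

**Theorem 3.3.** *Let $E$ be $q$-uniformly smooth and let $r>\lambda\sigma_q(E)$. There are a closed subspace $C$ and an $m$-accretive operator $B$ with $D(B)=C$ for which the following hold.*

(a) *There is a periodic sequence of linear $\alpha$-inverse strongly accretive operators $A_n:C\to C$, each with $(A_n+B)^{-1}(0)=\{0\}$, such that some orbit of $x_{n+1}=J_r(x_n-rA_nx_n)$ tends to infinity at a geometric rate.*

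(b) *There is an $\alpha$-inverse strongly accretive operator $A:C\to C$ with $0\in(A+B)0$ such that the Lipschitz constants of $T_r^n$ grow exponentially. In particular, $T_r$ is not nonexpansive in any equivalent norm.*

*Proof.* For $r>2$, take $C=E$, $B=0$ and $A_n=A=I$. Now let $r\le2$. There are a 1-complemented subspace $F$, an operator $M\in\mathcal M_q(F)$ and a unit vector $z\in F$ with $\Lambda=\|z-rMz\|>1$. On a line, the members of $\mathcal M_q$ are the scalars in $[0,1]$. Hence $\dim F\ge2$.

Let $P$ be a norm-one projection onto $F$. Put $C=D(B)=F$ and $Bx=\ker P$ for $x\in F$. By (2.4), $B$ is $m$-accretive and $J_r=P$. So the backward step acts as the identity on $F$.

(a) Let $\mathcal S$ be the semigroup generated by the operators $I-rL$ with $L\in\mathcal M_q(F)$. For a unit vector $y\in F$, put $P_yv=\langle v,\mathfrak Jy\rangle y$. This is a projection of norm one. For small $\varepsilon>0$, the operator
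$$L=\varepsilon(I-P_y)+(3\varepsilon)^qI$$
satisfies $\|L\|\le3\varepsilon$ and $\langle Lv,\mathfrak Jv\rangle\ge(3\varepsilon)^q\|v\|^q$. Thus $L\in\mathcal M_q(F)$. Moreover,
$$(I-rL)^k=\big(1-r(3\varepsilon)^q\big)^kP_y+\big(1-r\varepsilon-r(3\varepsilon)^q\big)^k(I-P_y).$$
Take $k=\lfloor\varepsilon^{-(1+q)/2}\rfloor$ and let $\varepsilon\to0$. It follows that $P_y$ lies in the norm closure of $\mathcal S$.

Join $y_0=(z-rMz)/\Lambda$ to $z$ by an arc of finite length $\ell$ on the unit sphere of $F$. Choose $y_1,\dots,y_k=z$ on this arc with $\|y_i-y_{i-1}\|\le\ell/k$. By (2.1),
$$\langle y_{i-1},\mathfrak Jy_i\rangle\ge1-K_q(\ell/k)^q .$$
Since $q>1$, the product of these $k$ numbers tends to one as $k\to\infty$. So for large $k$ the operator
$$W=P_{y_k}\cdots P_{y_1}(I-rM)$$
has the form $Wv=\phi(v)z$, where $\phi\in F^*$ and $\phi(z)>1$. It lies in the closure of $\mathcal S$.

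Fix $\delta\in(0,1/2)$ with $\mu:=\phi(z)-2\delta\|\phi\|>1$. Choose
$$W'=(I-rL_{N-1})\cdots(I-rL_0)\in\mathcal S,\qquad\|W'-W\|<\delta .$$
Replace each $L_i$ by $(1-\eta)L_i+\frac\eta2I$, with $\eta>0$ small enough to preserve this inequality. By convexity,
$$\langle L_iv,\mathfrak Jv\rangle-\|L_iv\|^q\ge\eta(2^{-1}-2^{-q})\|v\|^q .$$
Hence each $L_i$ is injective and lies in the interior of $\mathcal M_q(F)$.

If $\|v\|\le2\phi(v)$, then
$$\phi(W'v)\ge\mu\phi(v),\qquad\|W'v\|\le(1+2\delta)\phi(v)\le2\phi(W'v).$$
Starting from $v=z$, we obtain $\phi(W'^kz)\ge\mu^k$ for all $k$. Extend $L_n$ periodically and take $A_n=L_n$ and $x_0=z$. Then $\|x_{kN}\|$ grows geometrically. So does $\|x_n\|$, because $\|x_{n+1}\|\le3\|x_n\|$.

(b) Put $\gamma=1-r/4$, $z_n=\gamma^nz$ and $\rho_n=(1-\gamma)\gamma^n/4$. The balls with centres $z_n$ and radii $\rho_n$ are disjoint, avoid $0$, and accumulate only at $0$. The segments $[I/4,L_i]$ form a compact subset of the interior of $\mathcal M_q(F)$. Choose $\zeta>0$ so that their closed $2\zeta$-neighbourhood lies in $\mathcal M_q(F)$.

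Since $\int_0^{1/2}dt/t=\infty$, there is a smooth function $\chi:[0,\infty)\to[0,1]$ which equals $1$ near $0$, vanishes on $[1/2,\infty)$ and satisfies $|t\chi'(t)|\le\zeta$. Define
$$Ax=\frac x4+\sum_{n\ge0}\chi\Big(\frac{\|x-z_n\|}{\rho_n}\Big)\Big(L_n-\frac I4\Big)(x-z_n).$$
This mapping is continuous, satisfies $A0=0$, and is of class $C^1$ away from $0$. Its derivative is always within $2\zeta$ of one of the segments $[I/4,L_i]$, so it belongs to $\mathcal M_q(F)$. Integration along segments and Jensen's inequality show that $A$ is $1$-inverse strongly accretive.

Finally, $T_rz_n=z_{n+1}$ and $T_r'(z_n)=I-rL_n$. Hence $(T_r^n)'(z_0)z$ is the vector $x_n$ of part (a), whose norm grows geometrically. □

It remains to estimate $\sigma_q(E)$. We start with the general lower estimate.

**Theorem 3.4.** *Let $E$ be $q$-uniformly smooth with constant $K_q$, let $F$ be any closed subspace, and let $M\in\mathcal M_q(F)$. Then*
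$$\|z-rMz\|^q\le\|z\|^q-qr\big(1-\tfrac32K_qr\big)\|Mz\|^q,\qquad z\in F,\ r>0 .$$
*In particular, $\sigma_q(E)\ge2/(3K_q)$.*

*Proof.* Put $w=Mz$ and $v=Mw$. By homogeneity we may assume that $\|w\|=1$, so $\|v\|\le1$. Write $j_s=\mathfrak J(z-sw)$. For $s>0$, apply (2.3) at $z-sw$ and at $z+w$:
$$\langle w-sv,j_s\rangle\ge\|w-sv\|^q,\qquad\langle w+v,j_{-1}\rangle\ge\|w+v\|^q .$$
The convex combination of $w-sv$ and $w+v$ with weights $1/(1+s)$ and $s/(1+s)$ is $w$. Combining the two inequalities with these weights gives
$$\langle w,j_s\rangle+\frac s{1+s}\langle w+v,j_{-1}-j_s\rangle\ge1 .$$
By Lemma 2.6, the second term is at most $3K_qs(1+s)^{q-2}\le3K_qs$. Therefore
$$\|z-rw\|^q-\|z\|^q=-q\int_0^r\langle w,j_s\rangle\,ds\le-q\big(r-\tfrac32K_qr^2\big).\qquad\square$$

The next example shows that the order $1/K_q$ is optimal, uniformly in $q$.

**Theorem 3.5.** *Let $1<q\le2\le p<\infty$. Then $L_p$ is $q$-uniformly smooth with constant $5(p-1)^{q-1}$, and*
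$$\tfrac2{15}(p-1)^{1-q}\le\sigma_q(L_p)\le4000\,(p-1)^{1-q}.$$

*Proof.* Put $m=p-1$ and $\varepsilon=1/m$. For $\|x\|=1$, let
$$R=\|x+y\|^q-1-q\langle y,\mathfrak Jx\rangle .$$
Inequality (2.1) with exponent $2$ and the concavity of $t^{q/2}$ give $R\le m\|y\|^2$. The inequality $(1+t)^q\le1+qt+t^q$ gives $R\le4\|y\|+\|y\|^q$. Use the first estimate when $\|y\|\le\varepsilon$ and the second otherwise. Then $R\le5m^{q-1}\|y\|^q$, which is (2.1) by homogeneity. Theorem 3.4 now gives the lower estimate.

For the upper estimate we may assume that $\varepsilon^{q-1}\le1/2000$, since $\sigma_q\le2$. Then
$$d:=(3\varepsilon)^q\le\varepsilon,\qquad\varepsilon\le16^{-1/(q-1)}\le(q-1)/16. \tag{3.2}$$
The space $L_p$ contains a 1-complemented isometric copy $F$ of $\ell_p^2$. Choose coordinates on $F$ in which
$$\|(s,t)\|=\big(\tfrac12|s+t|^p+\tfrac12|s-t|^p\big)^{1/p}.$$
Define
$$N(s,t)=\big(0,\tfrac12(t-\varepsilon s)\big),\qquad\omega=-\min_{\|z\|=1}\langle Nz,\mathfrak Jz\rangle,\qquad M=N+(\omega+d)I .$$

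We first check that $M\in\mathcal M_q(F)$. Let $z=(s,t)$ be a unit vector and write $\mathfrak Jz=(j_1,j_2)$. The numbers $|s|,|t|,|j_1|,|j_2|$ are at most one, $j_2$ has the sign of $t$, and $sj_1+tj_2=1$. In particular $0\le\omega\le\varepsilon/2$. Since $|s|+|t|\le2^{1/p}\le1+\varepsilon$, we have
$$tj_2\ge1-|s|\ge|t|-\varepsilon .$$
Hence $\langle Nz,\mathfrak Jz\rangle\ge|t|/2-\varepsilon$. With $y=|t|/2+2\varepsilon\le3/4$, it follows that
$$\|Mz\|\le y,\qquad\langle Mz,\mathfrak Jz\rangle\ge\max\{0,y-3\varepsilon\}+d .$$
If $y\le3\varepsilon$, then $y^q\le d$. The convex function $y^q-y+3\varepsilon-d$ vanishes at $y=3\varepsilon$. At $y=3/4$ it is at most $-3(q-1)/16+3\varepsilon$, which is nonpositive by (3.2). So it is nonpositive between these points, and (2.3) holds.

We now find a vector that is expanded by $I-rM$. For $0\le\tau<1$ put $g(\tau)=\|(1,\tau)\|$. Differentiation gives $g'(0)=0$ and
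$$g''(\tau)=m(1-\tau^2)^{p-2}g(\tau)^{1-2p}.$$
Thus $g''$ is positive and decreasing. Since $g(\tau)\le1+\tau$, for $0\le\tau\le\varepsilon$ we have
$$g''(\tau)\ge m(1-\varepsilon)^{m-1}(1+\varepsilon)^{-m-2}\ge\frac m{e^2(1+\varepsilon)^2}\ge\frac m9. \tag{3.3}$$

The function $-\langle Nz,\mathfrak Jz\rangle$ is even on the unit sphere. For $s\ge0$ it is positive exactly when $0<t<\varepsilon s$. There, with $\tau=t/s$, it equals
$$\frac{\tau(\varepsilon-\tau)}2\cdot\frac{g'(\tau)}{\tau g(\tau)}.$$
Both factors decrease on $[\varepsilon/2,\varepsilon]$. So the maximum $\omega$ is attained at some $\tau_0\in(0,\varepsilon/2]$. Put $z_0=(1,\tau_0)$ and $u=(\varepsilon-\tau_0)/2$. Then $u\ge\varepsilon/4$ and $ug'(\tau_0)=\omega g(\tau_0)$.

Take $r=3000\varepsilon^{q-1}\le3/2$, and put $\gamma=1-r(\omega+d)\in[3/4,1]$. Then
$$z_0-rMz_0=\gamma\,(1,\tau_0+ru/\gamma),\qquad\tau_0+ru/\gamma\le\varepsilon .$$
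By (3.3) and Taylor's formula,
$$\|z_0-rMz_0\|\ge\gamma g(\tau_0)+rug'(\tau_0)+\frac{mr^2u^2}{18}\ge\|z_0\|+r\Big(\frac{r\varepsilon}{288}-d\,g(\tau_0)\Big).$$
Here $r\varepsilon/288>10\varepsilon^q$, whereas $d\,g(\tau_0)\le9\varepsilon^q(1+\varepsilon/2)<10\varepsilon^q$. Hence $\|I-rM\|>1$, and $\sigma_q(L_p)<r$. □

Choosing $p$ with $5(p-1)^{q-1}=K$ gives the following.

**Corollary 3.6.** *For $1<q\le2$ and $K\ge5$,*
$$\frac2{3K}\le\inf_E\sigma_q(E)\le\frac{20000}K,$$
*where the infimum is over all uniformly convex spaces which are $q$-uniformly smooth with constant $K$.*

In $L_p$ with $q=p<2$, the threshold can be located much more precisely.

**Theorem 3.7.** *For $1<p<2$ one has $2/p\le\sigma_p(L_p)<2$. For $1<p\le4/3$,*
$$2-2\cdot2^{-1/(p-1)}\le\sigma_p(L_p)\le2-\tfrac{p-1}5\,2^{-1/(p-1)}.$$

*Proof.* Put $\xi=p-1\in(0,1)$ and
$$\Psi(t,u)=|u|^p-u|t|^\xi\operatorname{sgn}t,\qquad G_r(t,u)=\frac{|t-ru|^p-|t|^p}{pr}.$$
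Both functions are homogeneous of degree $p$ and invariant under $(t,u)\mapsto(-t,-u)$. The function $\Psi$ is convex in $u$, and $G_r$ is nondecreasing in $r$. On $\ell_p^n$, condition (2.3) reads
$$\sum_i\Psi\big(z_i,(Mz)_i\big)\le0. \tag{3.4}$$
We shall also use the elementary formula
$$\max_{t\ge0}(\delta-ct)t^\xi=m(c)\,\delta^p,\qquad m(c):=c^{-\xi}\xi^\xi p^{-p}\qquad(c,\delta>0). \tag{3.5}$$

*Step 1: a scalar inequality.* Let $r=2\theta$, where $\theta\in(0,1)$ satisfies
$$\theta^{1-\xi}(1-\theta)^\xi(1+\xi^{-\xi})\ge1. \tag{3.6}$$
We claim that for all $t,u\in\mathbb R$ and $a\in[0,1]$,
$$G_r(t,u)\le\sup_h\mathbb E\,\Psi(t+h,u+ah), \tag{3.7}$$
where $h$ ranges over random variables with finitely many values and mean zero. We may assume that $t\ge0$.

If $u\le0$, take $h=0$. Since $2^p\le2p$,
$$2pG_2(t,u)=2p\int_0^{|u|}(t+2y)^\xi\,dy\le2p|u|t^\xi+2^p|u|^p\le2p\Psi(t,u).$$

If $0<u\le t$, again take $h=0$, and normalize $u=1$. The inequality $G_2\le\Psi$ becomes
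$$|t-2|^p-t^p+2pt^\xi\le2p .$$
Equality holds at $t=1$. For $t\ge1$ the derivative of the left side is
$$p\xi\Big(2t^{\xi-1}-\int_{t-2}^t|y|^{\xi-1}dy\Big)\le0,$$
so the inequality holds.

It remains to treat $0\le t<u$. Put $\delta=u-t$ and $c_p=(1+\xi^\xi)p^{-p}$. If $ru\le2t$, then $G_r(t,u)\le0$. Otherwise the concavity of $y^\xi$, together with (3.5) and (3.6), gives
$$G_r(t,u)=\frac1r\int_t^{ru-t}y^\xi dy\le\theta^{\xi-1}\big(\delta-(1-\theta)u\big)u^\xi\le\theta^{\xi-1}m(1-\theta)\delta^p\le c_p\delta^p .$$
So it suffices to show that the supremum in (3.7) is at least $c_p\delta^p$.

The difference between the second and first coordinates of $(t+h,u+ah)$ is $\delta-(1-a)h$. Let
$$h_-=-\frac{pu-\delta}{1+\xi a}<0,\qquad\delta_-=\delta-(1-a)h_-\ge\delta .$$
Then $(t+h_-,u+ah_-)=\delta_-(-\xi/p,1/p)$, and at this point $\Psi=c_p\delta_-^p$.

If $a<1$, let $h$ take the values $h_-$ and $h_+=\delta/(1-a)$, with mean zero. At $h_+$ the two coordinates agree, so $\Psi=0$. The probability of $h_-$ is $\delta/\delta_-$. Thus $\mathbb E\Psi=c_p\delta\delta_-^\xi\ge c_p\delta^p$.

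If $a=1$, use $h_-$ and any $h_+>0$. Then $\Psi\ge0$ at $h_+$, and the probability of $h_-$ tends to one as $h_+\to\infty$. This proves (3.7).

*Step 2: the lower estimates.* Let $M\in\mathcal M_p(\ell_p^n)$ and $w=Mz$. Testing (3.4) on the coordinate vectors shows that the diagonal entries $a_i$ of $M$ lie in $[0,1]$.

Let $h=(h_1,\dots,h_n)$ have independent coordinates, each with finitely many values and mean zero. Given $h_i$, the conditional mean of $(M(z+h))_i$ is $w_i+a_ih_i$. Apply (3.4) to $z+h$ and use Jensen's inequality in the second variable of $\Psi$. This gives
$$\sum_i\mathbb E\,\Psi(z_i+h_i,w_i+a_ih_i)\le0 .$$
The laws of the $h_i$ can be chosen separately. Hence (3.7) gives $\sum_iG_r(z_i,w_i)\le0$, that is, $\|z-rMz\|\le\|z\|$.

Now let $F$ be 1-complemented in $L_p$, let $M\in\mathcal M_p(F)$ and let $z\in F$. By Lemma 2.5 we may take $F=L_p(\nu)$. Choose finite-rank averaging projections $P_k$ with $P_kz\to z$ and $P_kMz\to Mz$. The range of $P_k$ is isometric to some $\ell_p^n$. By (2.4), $P_kM$ satisfies (2.3) on this range. Hence $\|P_kz-rP_kMP_kz\|\le\|P_kz\|$, and we may let $k\to\infty$. Thus (3.6) implies $\sigma_p(L_p)\ge2\theta$.

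For $\theta=1/p$, the left side of (3.6) is $(1+\xi^\xi)/p\ge1$. If $\xi\le1/3$, take $\theta=1-2^{-1/\xi}$. Then $\theta\ge1-3\xi/8$ and $\xi^{-\xi}\ge1+\xi$. So the left side of (3.6) is at least $\frac12(1-3\xi/8)(2+\xi)\ge1$.

*Step 3: an example.* Let $0<\eta\le3/4$ and $a=1-\eta$. We claim that
$$\Psi(t,1+at)\le S:=\max\{2,1+\xi m(\eta)\},\qquad t\in\mathbb R. \tag{3.8}$$
Write $u=1+at$. If $0\le t<u$, then $\delta=u-t=1-\eta t\le1$, and
$$\Psi=t(u^\xi-t^\xi)+\delta(u^\xi-t^\xi)\le\xi\delta t^\xi+\delta^p\le\xi m(\eta)+1 .$$
If $t<0<u$, then $u<1$ and $u|t|=u(1-u)/a\le1$. Hence $\Psi\le1+(u|t|)^\xi\le2$. In the remaining cases $u$ lies between $0$ and $t$, so $\Psi\le0$. This proves (3.8).

For $0<d<1$ define $b>0$ by $Sb^p=d-d^p$. On $\ell_p^2$, with its usual coordinates, put
$$M(s,t)=(ds,\ bs+at).$$
By (3.8) and homogeneity,
$$\Psi(s,ds)+\Psi(t,bs+at)\le(d^p-d+Sb^p)|s|^p=0$$
for $s\ne0$, and by continuity also for $s=0$. Thus $M\in\mathcal M_p(\ell_p^2)$.

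Let $r=2/(1+\kappa)$ with $\kappa>0$. For $t\ge0$, the convexity of $|\cdot|^p$ gives
$$G_r(t,1+at)\ge\big(1-(\eta+\kappa)t\big)t^\xi .$$
Let $t_0$ maximize the right side, and put $z=(1,bt_0)$. As $d\to0$,
$$\|z-rMz\|^p-\|z\|^p\ge(1-rd)^p-1+prb^pm(\eta+\kappa)=prd\Big(\frac{m(\eta+\kappa)}S-1+o(1)\Big).$$
Consequently $\sigma_p(L_p)<2/(1+\kappa)$ whenever
$$m(\eta+\kappa)>\max\{2,1+\xi m(\eta)\}. \tag{3.9}$$

Since $\xi<1$ and $m(\eta)\to\infty$ as $\eta\to0$, condition (3.9) holds if first $\eta$ and then $\kappa$ is chosen small. Hence $\sigma_p(L_p)<2$.

If $\xi\le1/3$, take $\eta=\kappa=\xi2^{-1/\xi}/8$. Strict convexity of $p\log p$ on $[1,2]$ gives $p^p<4^\xi$, so $m(2\eta)=2\cdot4^\xi p^{-p}>2$. Also $\xi m(\eta)=\xi2^\xi m(2\eta)\le m(2\eta)/2$. Thus (3.9) holds. Finally, $2/(1+\kappa)\le2-8\kappa/5$, which is the stated upper estimate. □

**Corollary 3.8.** *Let $E=L_p$ and $q=p\in(1,2)$. Let $\sigma_p^*$ be the supremum of the numbers that can replace $\sigma_p(L_p)$ in Theorem 3.1. Then $2/p\le\sigma_p^*\le2$. If $p\le4/3$, then*
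$$2\big(1-2^{-1/(p-1)}\big)\le\sigma_p^*\le2 .$$

*Proof.* The lower estimates follow from Theorems 3.1 and 3.7. For $r>2$, take $C=E$, $A=I$, $B=0$, $e_n=0$, $r_n=r$, and a constant $\alpha_n>0$ with $(1-\alpha_n)r>2$. Every nonzero orbit is then unbounded. □

**Remark 3.9.** For $1<p<2$, the best constant in (2.1) for $L_p$ with $q=p$ satisfies
$$\frac{(\tau-1)^p-1+p\tau}{\tau^p}\le K_p\le2\qquad(\tau\ge1).$$
For the first inequality take $y=-\tau x$. The second follows by integration, because $|t|^{p-1}\operatorname{sgn}t$ is $(p-1)$-Hölder with constant at most $2$. Hence $K_p\to2$ as $p\to1$, and (1.2) equals $\lambda(1/2+o(1))^{1/(p-1)}$. After division by $\lambda$, the classical bound therefore tends to $0$ exponentially, while the best bound tends to $2$ exponentially. For $p=1.1$, the choice $\tau=16$ gives $K_p>1.717$, which yields the numerical comparison in the introduction.

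**Remark 3.10.** In uniformly convex spaces, Lemma 2.9 and Theorem 3.3 identify $\lambda\sigma_q(E)$ as the exact threshold for uniform Lipschitz dependence of the iterates on the initial point in $\overline{D(B)}$. The unstable orbit $\{z_n\}$ constructed for $r\le2\lambda$ in Theorem 3.3(b) still converges. For convergence of a single pair, we have shown only that the threshold lies in $[\lambda\sigma_q(E),2\lambda]$.

## 4. Applications

A mapping $T:C\to C$ is *$\alpha$-strictly pseudocontractive* if $I-T$ is $\alpha$-inverse strongly accretive. Theorem 3.4 holds in every closed subspace. It therefore improves the order of the parameter range in [3, Theorem 4.1] and [14, 22] for $q<2$, on arbitrary closed convex sets.

**Theorem 4.1.** *Let $E$ be uniformly convex and $q$-uniformly smooth with constant $K_q$. Let $C\subset E$ be closed and convex, and let $T:C\to C$ be $\alpha$-strictly pseudocontractive with a fixed point. Put*
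$$t_*=\min\Big\{1,\frac{2\alpha^{1/(q-1)}}{3K_q}\Big\}.$$
*If $t_n\in(0,t_*)$ and $\sum t_n(t_*-t_n)=\infty$, then for every $x_0\in C$ the sequence*
$$x_{n+1}=(1-t_n)x_n+t_nTx_n$$
*converges weakly to a fixed point of $T$.*

*Proof.* The operator $\lambda(I-T)$ is $1$-inverse strongly accretive and maps $C$ into $F_C$. By Lemma 2.8 and Theorem 3.4, $S=(1-t_*)I+t_*T$ is a nonexpansive self-mapping of $C$. It has the same fixed points as $T$. Apply Lemma 2.1(c) to $S$ with $s_n=t_n/t_*$. □

**Remark 4.2.** In $L_p$ with $q=p<2$, one may take $t_*=\min\{1,\alpha^{1/(p-1)}/3\}$. The factor $1/3$ does not depend on $p$, whereas the corresponding factor in (1.2) is exponentially small as $p\to1$.
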